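\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dG}{\delta_{\text{Gaussian}}}
\newcommand{\dI}{\delta_{\text{infinite}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{An Undetectable Repair Squares the $\delta$ of the\\ Gaussian Sparse Histogram Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact $\delta$ of the Gaussian sparse histogram mechanism is determined by outputs that almost never occur. We ask how far $\delta$ can be lowered by a mechanism whose output is statistically indistinguishable from the original. With $n$ users and $\delta=n^{-\omega(1)}$, it can be squared, and the exponent $2$ is optimal. More generally, if each user affects up to $k$ rows, $k$ is large, and $n=\delta^{-\lambda}$ with $\lambda\le1$, the least variance per row of any $(\epsilon,\delta)$-private mechanism is $\bigl(1+\sqrt{\lambda(2-\lambda)}+o(1)\bigr)\,k\log(1/\delta)/\epsilon^2$. The Gaussian mechanism has leading constant $2$. Our repair takes exponential time.
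\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a platform wants to publish how many people viewed each URL, and that one person may view up to $k$ URLs. The Gaussian sparse histogram mechanism (GSHM) drops the rows with true count below $\tau$, adds Gaussian noise of standard deviation $\sigma$ to the rest, and publishes the noisy counts that reach $\tau^*$. Karrer, Kifer, Wilkins and Zhang~\cite{KKWZ} computed its $(\epsilon,\delta)$ curve exactly. Up to a factor of two, its $\delta$ is the larger of a noise term $\dG$ and a thresholding term $\dI$. Raising $\tau^*$ shrinks the second term. The first is the $\delta$ of the ordinary Gaussian mechanism, and it puts a floor under $\sigma$.

An exact analysis leaves nothing to gain from better accounting. However, $\delta$ depends on very rare outputs, while an analyst who wants Gaussian errors sees only typical ones. This suggests a different question. Call a mechanism a \emph{repair} of the GSHM if, on every dataset, the two output distributions are close in total variation. A person who sees one release can hardly tell which mechanism produced it, even knowing the data, and every confidence procedure for the GSHM keeps nearly the same coverage. \emph{How private can a repair be?}

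One might expect $\dG$ to survive any repair, since Gaussian noise is asymptotically the best additive noise in high dimension~\cite{DSZ,WBP}. In fact the answer depends on the number of users $n$, which does not appear in the exact analysis at all. When $\dI\le\dG$ and $k$ is large, the best repair has
\begin{equation}\label{eq:intro}
\log\frac1\delta\;\sim\;\log\frac1{\dG}+\left(\sqrt{\log\frac1{\dG}}-\sqrt{\log n}\right)_+^2 .
\end{equation}

We make three contributions.
\begin{itemize}
\item We construct a repair with an explicit guarantee at finite parameters. It applies to any number of summed columns and to infinite domains.
\item We prove a matching lower bound for all mechanisms, whether or not they resemble the GSHM. This determines the leading constant in the optimal error of a private histogram. The Gaussian mechanism attains it exactly when $\delta\ge n^{-1-o(1)}$, and uses twice the necessary variance when $\delta=n^{-\omega(1)}$.
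\item We show that the gain requires access to the records. A mechanism that sees only the table of counts cannot improve the Gaussian constant.
\end{itemize}

Section~\ref{sec:background} collects the results we use, and Section~\ref{sec:mechanism} defines the repair. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:analysis} states our results, Section~\ref{sec:case} evaluates them numerically, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|l|}\hline
Data & $X$, $X_{-j}$ & A set of users; the same set without user $j$\\
& $n$ & Public bound on the number of users\\
& $k$ & Bound on the rows affected by one user ($C_u$ in \cite{KKWZ})\\\hline
Mechanism & $\tau$, $\tau^*$, $\sigma$ & The two thresholds; the noise level of the counts\\
& $x_j$, $\mu$ & Contribution of user $j$ in noise units; bound on its norm\\
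& $G_X$, $f_X$ & Gaussian density; unnormalized repaired density\\\hline
Analysis & $\beta$ & Total variation parameter\\
& $L$, $\lambda$ & $\log(1/\delta)$; the limit of $\min(1,\log n/L)$\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Background}\label{sec:background}
A dataset is a set of at most $n$ users. Each user has one record in each of at most $k$ rows, chosen from a countably infinite domain. Two datasets are neighbors if one is the other with a user removed.

\begin{definition}[\cite{DMNS,DKMMN}]
A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Prob(M(X)\in E)\le e^\epsilon\,\Prob(M(X')\in E)+\delta$ for all neighbors $X,X'$ and all events $E$.
\end{definition}

Each row has a count and possibly further columns, which we assume are sums over its records. The GSHM adds independent Gaussian noise to each row, with standard deviation $\sigma$ on the count. It publishes the rows with true count at least $\tau\ge1$ and noisy count at least $\tau^*$. Transform the columns so that the noise is standard, and let $\mu$ be the resulting bound on the Euclidean norm of one user's contribution. For counts alone, $\mu=\sqrt k/\sigma$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

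\begin{theorem}[\cite{KKWZ}, building on \cite{BW}]\label{thm:kkwz}
Let
\[
\dG=\Phi\Bigl(\frac\mu2-\frac\epsilon\mu\Bigr)-e^\epsilon\Phi\Bigl(-\frac\mu2-\frac\epsilon\mu\Bigr),\qquad
\dI=1-\Phi\Bigl(\frac{\tau^*-\tau}\sigma\Bigr)^k .
\]
Over datasets of unbounded size, the least $\delta$ for which the GSHM is $(\epsilon,\delta)$-DP lies between $\max(\dG,\dI)$ and $\dG+\dI$.
\end{theorem}

For fixed $\epsilon$ and $\mu\to0$ we have $\dG\sim\mu\phi(c)/c^2$, where $c=\epsilon/\mu-\mu/2$. The GSHM on counts therefore needs $\sigma^2=(2+o(1))\,k\log(1/\delta)/\epsilon^2$. Bounding $n$ does not change this in our setting, because a few $\sigma\sqrt{\log(k/\delta)}$ users beyond $\tau^*$ already come close to the worst case.

We also use the following two results.

\begin{theorem}[Bounded noise {\cite[Theorem 1.1]{DK}}]\label{thm:dk}
Let $\epsilon'\in(0,1]$ and $\exp(-k/(\log^2k\,\log^4\log k))\le\delta'\le1/2$. There is a distribution on $[-R,R]$, with $R=O(\sqrt{k\log(1/\delta')}/\epsilon')$, such that adding independent samples from it to $k$ queries of sensitivity one is $(\epsilon',\delta')$-DP.
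\end{theorem}

\begin{theorem}[Gaussian isoperimetry \cite{Borell,ST}]\label{thm:iso}
If $z$ is a standard Gaussian vector and $K$ is a closed set with $\Prob(z\notin K)\le\bar\Phi(t_0)$, then $\Prob(\operatorname{dist}(z,K)>t)\le\bar\Phi(t_0+t)$ for all $t\ge0$.
\end{theorem}

\section{Repaired Gaussian sparse histogram mechanism}\label{sec:mechanism}
We first repair the noisy table before any thresholding. Let $x_j$ be the contribution of user $j$, so that $\|x_j\|\le\mu$, and let $s_X=\sum_{j\in X}x_j$. Let $\gamma$ be the law of a table of independent standard normal entries. The noisy table has density
\[
G_X(y)=\exp\bigl(\ip y{s_X}-\|s_X\|^2/2\bigr)
\]
with respect to $\gamma$. The privacy loss of user $j\in X$ at the output $y$ is
\begin{equation}\label{eq:loss}
\ell_{X,j}(y)=\log\frac{G_X(y)}{G_{X_{-j}}(y)}=\ip{y-s_X}{x_j}+\|x_j\|^2/2 .
\end{equation}
Fix $\epsilon>0$ and $0<\beta\le1/10$, and put
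\begin{equation}\label{eq:params}
c=\frac\epsilon\mu-\frac\mu2,\qquad \omega=c-\bar\Phi^{-1}(\beta/n),\qquad\theta=\epsilon-\mu\omega .
\end{equation}
We assume that $\omega>0$. Then $\omega<c$ and $0<\theta<\epsilon$. The level $\theta$ is chosen so that, with probability at least $1-\beta$, no user in the dataset has loss above $\theta$.

Define three functions of $y$, the last by recursion on $|X|$ with $f_\emptyset=1$:
\begin{align}
U_X&=\max_{S\subseteq X}\;e^{-\epsilon|S|}\,G_{X\setminus S},\nonumber\\
F_{X,j}&=e^{-\omega^2/2}\max_{S\subseteq X_{-j}}e^{-\epsilon|S|}\bigl(G_{X\setminus S}-e^\epsilon G_{X_{-j}\setminus S}\bigr)_+,\nonumber\\
f_X&=\min\Bigl\{U_X,\ \min_{j\in X}\bigl(e^\epsilon f_{X_{-j}}+F_{X,j}\bigr)\Bigr\}.\label{eq:f}
\end{align}
The \emph{repaired Gaussian mechanism} samples a table from the density $f_X/\int f_X\,d\gamma$. This density depends only on the nonempty rows, and it can be evaluated in time exponential in $|X|$.

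To read these definitions, recall that $\dG$ is the worst-case integral of the excess $(G_X-e^\epsilon G_{X_{-j}})_+$. The recursion tolerates only an $e^{-\omega^2/2}$ fraction of this excess and removes the rest. The maxima over $S$ protect the opposite direction of the privacy inequality.

The \emph{repaired GSHM} has three steps.
\begin{enumerate}
\item Add noise from Theorem~\ref{thm:dk} to each count, and mark the rows where the result is at least $\tau+R$.
\item Independently, draw a table from the repaired Gaussian mechanism and return it to the original units.
\item Publish the marked rows of this table whose noisy count is at least $\tau^*$.
\end{enumerate}
A row with true count below $\tau$ is never marked. The repair thus keeps the cell suppression guarantee of the GSHM, and empty rows need not be sampled.

\section{Related work}\label{sec:related}
Thresholded histograms go back to Korolova et al.~\cite{KKMN}, and Wilson et al.~\cite{Wilson} applied them to group-by queries. Other work has improved the selection of rows~\cite{DVGM,HM} or the accounting~\cite{KKWZ,Ganev}. Lebeda and Retschmeier~\cite{LR} lower the noise by correlating it across rows, under the additional assumption that the whole table has few nonempty rows. Dagan and Kur~\cite{DK} obtain the optimal order of the largest error, and it is their noise that removes $\dI$ in our first step. The new part of our mechanism is its treatment of $\dG$.

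Two kinds of optimality results are known for Gaussian noise. Those with sharp constants concern additive noise: Dong, Su and Zhang~\cite{DSZ} and Wei, Bienstock and Polychroniadou~\cite{WBP} establish forms of its asymptotic optimality as the dimension grows. Those that cover all mechanisms on datasets of bounded size use fingerprinting~\cite{BUV,DSSUV}. The closest to ours is by Steinke and Ullman~\cite{SU}, who combine fingerprinting with group privacy to show that error of order $\sqrt{k\log(1/\delta)}/\epsilon$ is necessary. Their bound leaves the constant open. We determine it, and find that it differs from the Gaussian constant.

Several ideas in our proofs have precedents. Borgs et al.~\cite{BCSZ} extend private mechanisms by taking envelopes of densities over nearby datasets, at the cost of doubling $\epsilon$. Cummings and Durfee~\cite{CD} control the sensitivity of a function by a recursion over deletions. Our lower bound uses correlation tests as in~\cite{DSSUV} and duplicated users as in~\cite{SU}. Its new ingredient is a long chain of slowly changing user types. The reduction to additive noise in Corollary~\ref{cor:table} is a standard averaging argument; see~\cite{BDKT}.

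\section{Privacy analysis}\label{sec:analysis}
All proofs are in the Appendix. The first lemma compares neighbors pointwise.

\begin{lemma}\label{lem:neighbors}
For all $j\in X$, we have $e^{-\epsilon}f_{X_{-j}}\le f_X\le e^\epsilon f_{X_{-j}}+F_{X,j}$.
\end{lemma}

The difficulty is that lowering the density at $y$ for one dataset forces it down for larger datasets too, and for some of those $y$ is a typical output. The deficit must be recovered before then. If the largest loss is $\ell<\epsilon$, adding a user recovers at least $\epsilon-\ell$ in log-density. By~\eqref{eq:loss}, adding a user lowers the other losses by at most $\mu^2$. While the largest loss descends from $\epsilon$ to $\theta$, we therefore recover $\mu^{-2}\int_\theta^\epsilon(\epsilon-\ell)\,d\ell=\omega^2/2$. This is the reason for the factor $e^{-\omega^2/2}$ in $F_{X,j}$.

\begin{lemma}\label{lem:typical}
If $\ell_{X,j}(y)\le\theta$ for all $j\in X$, then $f_X(y)\ge G_X(y)$.
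\end{lemma}

It remains to check that the maxima over exponentially many sets $S$ add little mass.

\begin{lemma}\label{lem:mass}
If $|X|\le n$, then
\[
\int U_X\,d\gamma\le1+\beta
\qquad\text{and}\qquad
\int F_{X,j}\,d\gamma\le(1+\beta)\,\frac{3\mu\phi(c)}{c\,\omega}\,e^{-\omega^2/2}.
\]
\end{lemma}

Together, the lemmas give the following guarantee.

\begin{theorem}\label{thm:finite}
With the parameters in~\eqref{eq:params}, let
\begin{equation}\label{eq:delta}
\delta_0=\frac{4\mu\phi(c)}{c\,\omega}\,e^{-\omega^2/2}.
\end{equation}
On datasets with at most $n$ users, the repaired Gaussian mechanism is $(\epsilon+3\beta,\delta_0)$-DP and is within total variation $2\beta$ of the Gaussian mechanism. The repaired GSHM is $(\epsilon+3\beta+\epsilon',\delta_0+\delta')$-DP, and its total variation distance from the GSHM is at most
\[
2\beta+nk\,\bar\Phi\Bigl(\frac{\tau^*-\tau-2R}\sigma\Bigr).
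\]
\end{theorem}

For small $\mu$, the bound~\eqref{eq:delta} is about $(4c/\omega)\,e^{-\omega^2/2}\,\dG$. We now show that its exponent is optimal. From here on there is only the count column. We fix $\epsilon>0$, let $L=\log(1/\delta)\to\infty$, and assume
\begin{equation}\label{eq:regime}
k\ge L^2,\qquad\log k=o(L),\qquad n\ge k^2,\qquad\min\Bigl(1,\frac{\log n}L\Bigr)\to\lambda\in[0,1].
\end{equation}
Some lower bound on $k$ is needed, since Laplace noise beats Gaussian noise when $k\ll L$. Our accuracy requirement is weak, and lets a mechanism treat small rows in any way.

\begin{definition}
A mechanism has \emph{error $\sigma$ above $h$} if the following holds for every dataset that has at least $k$ nonempty rows, all with count at least $h$. With probability at least $1/2$, it publishes all these rows, and the root mean square of their errors is at most $\sigma$.
\end{definition}

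\begin{theorem}\label{thm:main}
Assume~\eqref{eq:regime}, suppose that $\sigma^2\epsilon^2/(kL)\to v\in(0,\infty)$, and let
\[
v^*(\lambda)=1+\sqrt{\lambda(2-\lambda)} .
\]
The following hold for all sufficiently small $\delta$.
\begin{enumerate}
\item[(i)] If $v>v^*(\lambda)$ and $\liminf(\tau^*-\tau)/(\sigma\sqrt L)>\sqrt{2\lambda}$, then some $(\epsilon,\delta)$-DP mechanism is within total variation $o(1)$ of the GSHM, uniformly over datasets.
\item[(ii)] If $v<v^*(\lambda)$ and $1\le h=o(n)$, then no $(\epsilon,\delta)$-DP mechanism has error $\sigma$ above $h$.
\end{enumerate}
\end{theorem}

With $\tau=1$ and $\tau^*=2\sigma\sqrt L$, the mechanism in (i) has error $(1+o(1))\sigma$ above some $h=o(n)$. Thus $v^*(\lambda)kL/\epsilon^2$ is the optimal variance. The graph of $v^*$ is a quarter circle, rising from $1$ at $\lambda=0$ to the Gaussian value $2$ at $\lambda=1$. Solving for $\delta$ instead of $\sigma$ answers the question in the introduction.

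\begin{corollary}\label{cor:square}
Fix $\epsilon>0$ and $\alpha\in(0,1/3]$. Consider GSHMs with $\dI\le\dG\to0$, and put $L_G=\log(1/\dG)$. Suppose that $k\ge5L_G^2$, $\log k=o(L_G)$, $n\ge k^2$ and $\tau^*=o(n)$. Then the infimum of $\delta$ over all $(\epsilon,\delta)$-DP mechanisms within total variation $\alpha$ of the GSHM satisfies~\eqref{eq:intro}. In particular, it equals $\dG^{\,2+o(1)}$ when $\log n=o(L_G)$.
\end{corollary}

The repair uses the individual vectors $x_j$, and not just their sum. This is unavoidable.

\begin{corollary}\label{cor:table}
For mechanisms whose output distribution depends only on the table of counts, Theorem~\ref{thm:main}(ii) holds for every $v<2$, whatever the value of $\lambda$.
\end{corollary}

\section{Case study on the URL parameters}\label{sec:case}
The URL example in~\cite{KKWZ} has $k=51{,}914$, $\epsilon=0.349$, $\delta=10^{-5}$ and $\sigma=2228$. Here $c\approx3.36$, so $\omega>0$ would require fewer than $260$ users. The repair gives nothing at this $\delta$, as Theorem~\ref{thm:main} suggests whenever $\delta>1/n$.

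To see where the gain begins, we keep $k$ and the total $\epsilon$, take a hypothetical population of $n=10^6$, and lower $\delta$. Table~\ref{tab:case} compares the noise required by $\dG$ with the noise required by~\eqref{eq:delta}. We use $\beta=10^{-3}$ and run the recursion at $\epsilon=0.346$. Neither column includes the cost of selecting rows.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\delta$ & Gaussian $\sigma$ & Repaired $\sigma$ & Variance ratio & $v^*(\lambda)/2$\\\hline
$10^{-20}$ & $5{,}670$ & $5{,}670$ & $1.00$ & $0.86$\\
$10^{-40}$ & $8{,}390$ & $7{,}720$ & $0.85$ & $0.76$\\
$10^{-100}$ & $13{,}700$ & $11{,}600$ & $0.72$ & $0.67$\\\hline
\end{tabular}
\caption{Rounded noise levels at total $\epsilon=0.349$, with $\lambda=\log n/\log(1/\delta)$.}\label{tab:case}
\end{table}

The ratio approaches its limit slowly. At this population size the proved gain is appreciable only for cryptographically small $\delta$, so the result mainly concerns what $(\epsilon,\delta)$-privacy permits in principle.

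\section{Conclusion}\label{sec:conclusion}
The exact $\delta$ of the GSHM is robust to undetectable changes only when it is at least about $1/n$. Below that level, a mechanism can examine the privacy losses of the users who are actually present and trim their tails. Doing so can square $\delta$, or halve the variance, and no mechanism does better.

We do not know whether a polynomial-time mechanism can attain $v^*(\lambda)$, or any constant below $2$. We also have not determined the constant when $k$ is as large as a power of $1/\delta$, or when neighbors are defined by replacing a user.

\begin{thebibliography}{99}\small
\bibitem{BW} B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. ICML, 2018.
\bibitem{BDKT} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy and K.~Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.
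\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.
\bibitem{BCSZ} C.~Borgs, J.~Chayes, A.~Smith and I.~Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{CD} R.~Cummings and D.~Durfee. Individual sensitivity preprocessing for data privacy. SODA, 2020.
\bibitem{DK} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. COLT, 2022. arXiv:2012.03817.
\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DVGM} D.~Desfontaines, J.~Voss, B.~Gipson and C.~Mandayam. Differentially private partition selection. PoPETs, 2022.
\bibitem{DSZ} J.~Dong, W.~Su and L.~Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021.
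\bibitem{DKMMN} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{Ganev} G.~Ganev, V.~Doroshenko, A.~Ganesh, J.~F.~Gomez, R.~McKenna and B.~Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.
\bibitem{HM} C.~Harrison and P.~Manurangsi. Optimal partition selection with R\'enyi differential privacy. FORC, 2026.
\bibitem{KKWZ} B.~Karrer, D.~Kifer, A.~Wilkins and D.~Zhang. Exact privacy analysis of the Gaussian sparse histogram mechanism. arXiv:2202.01100, 2022.
\bibitem{KKMN} A.~Korolova, K.~Kenthapadi, N.~Mishra and A.~Ntoulas. Releasing search queries and clicks privately. WWW, 2009.
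\bibitem{LR} C.~J.~Lebeda and L.~Retschmeier. The correlated Gaussian sparse histogram mechanism. FORC, 2025.
\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality} 7(2), 2016.
\bibitem{ST} V.~N.~Sudakov and B.~S.~Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 1978.
\bibitem{WBP} Y.~Wei, A.~Bienstock and A.~Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
\bibitem{Wilson} R.~Wilson, C.~Zhang, W.~Lam, D.~Desfontaines, D.~Simmons-Marengo and B.~Gipson. Differentially private SQL with bounded user contribution. PoPETs, 2020.
\end{thebibliography}

\section{Appendix}

\subsection{Lemma~\ref{lem:neighbors}: comparison of neighbors}
The upper bound is part of~\eqref{eq:f}. We prove $f_{X_{-j}}\le e^\epsilon f_X$ by induction on $|X|$. Replacing $S$ by $S\cup\{j\}$ in the definitions shows that
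\[
U_{X_{-j}}\le e^\epsilon U_X,\qquad F_{X_{-j},i}\le e^\epsilon F_{X,i}\quad(i\ne j).
\]
We check that each term of the minimum defining $f_X$, multiplied by $e^\epsilon$, is at least $f_{X_{-j}}$. For the first term, $e^\epsilon U_X\ge U_{X_{-j}}\ge f_{X_{-j}}$. For the term indexed by $j$ this is immediate. For $i\ne j$, the induction hypothesis for $X_{-i}$ gives
\[
e^\epsilon\bigl(e^\epsilon f_{X_{-i}}+F_{X,i}\bigr)\ge e^\epsilon f_{X\setminus\{i,j\}}+F_{X_{-j},i}\ge f_{X_{-j}} .
\]

\subsection{Lemma~\ref{lem:typical}: typical outputs}
Fix $y$ and let $\ell_X=\max_{j\in X}\ell_{X,j}$, with $\ell_\emptyset=-\infty$. Define
\[
\psi(\ell)=\frac1{\mu^2}\int_{-\infty}^\ell(\epsilon-t)\,\mathbf 1\{\theta<t<\epsilon\}\,dt .
\]
This function is nondecreasing, vanishes for $\ell\le\theta$, and equals $\omega^2/2$ for $\ell\ge\epsilon$. It also satisfies
\begin{equation}\label{eq:psi}
\psi(\ell+\mu^2)\le\psi(\ell)+(\epsilon-\ell)_+ .
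\end{equation}
We prove by induction that $f_X\ge G_Xe^{-\psi(\ell_X)}$, which implies the lemma. This holds for $X=\emptyset$. Since $U_X\ge G_X$, it suffices to bound the term of~\eqref{eq:f} indexed by each $j\in X$.

Suppose first that $\ell_{X,j}\le\epsilon$. Equation~\eqref{eq:loss} gives $\ell_{X_{-j},i}=\ell_{X,i}+\ip{x_i}{x_j}$, so $\ell_{X_{-j}}\le\ell_X+\mu^2$. Also $\epsilon-\ell_{X,j}\ge(\epsilon-\ell_X)_+$. By the induction hypothesis and~\eqref{eq:psi},
\[
e^\epsilon f_{X_{-j}}\ge G_X\exp\bigl(\epsilon-\ell_{X,j}-\psi(\ell_X+\mu^2)\bigr)\ge G_Xe^{-\psi(\ell_X)} .
\]
Suppose instead that $\ell_{X,j}>\epsilon$, so that $\psi(\ell_X)=\omega^2/2$. The induction hypothesis gives $f_{X_{-j}}\ge e^{-\omega^2/2}G_{X_{-j}}$. Taking $S=\emptyset$ in $F_{X,j}$, we obtain
\[
e^\epsilon f_{X_{-j}}+F_{X,j}\ge e^{-\omega^2/2}\bigl(e^\epsilon G_{X_{-j}}+G_X-e^\epsilon G_{X_{-j}}\bigr)=G_Xe^{-\psi(\ell_X)} .
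\]

\subsection{Lemma~\ref{lem:mass}: the two integrals}
Only finitely many coordinates matter, so we use Lebesgue densities in the variable $z=y-s_X$. Let $\varphi$ denote the standard Gaussian density in any finite dimension. The measure $G_{X\setminus S}\,d\gamma$ becomes $\varphi(z+s_S)\,dz$.

We claim that, for any family of at most $n$ vectors $x_j$ of norm at most $\mu$,
\begin{equation}\label{eq:envelope}
\int\max_S e^{-\theta|S|}\varphi(z+s_S)\,dz\le1+\beta .
\end{equation}
Let $K=\{z:\ip z{x_j}\ge-\theta\text{ for all }j\}$. Since $\theta/\mu=\bar\Phi^{-1}(\beta/n)+\mu/2$, its complement has Gaussian measure at most $\beta$. Write $z=z_0+w$, where $z_0\in K$ and $\|w\|=\operatorname{dist}(z,K)$. For every $S$,
\[
\log\frac{e^{-\theta|S|}\varphi(z+s_S)}{\varphi(z)}
=-\theta|S|-\ip{z_0}{s_S}-\ip w{s_S}-\frac{\|s_S\|^2}2\le\frac{\|w\|^2}2 .
\]
Put $t_0=\bar\Phi^{-1}(\beta)\ge1$. For standard Gaussian $z$, Theorem~\ref{thm:iso} gives $\Prob(\|w\|>t)\le\bar\Phi(t_0+t)\le\beta e^{-t_0t-t^2/2}$. Hence
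\[
\E e^{\|w\|^2/2}=1+\int_0^\infty te^{t^2/2}\,\Prob(\|w\|>t)\,dt\le1+\beta/t_0^2 .
\]
This proves~\eqref{eq:envelope}. The bound for $U_X$ follows because $\epsilon\ge\theta$.

For $F_{X,j}$ we may assume that $a=\|x_j\|>0$. Decompose $z=(t,z')$ and $s_S=(t_S,s'_S)$ along $x_j/a$ and its orthogonal complement. With $u=t+t_S$ we have $\ell_{X\setminus S,j}=au+a^2/2$. Since $\epsilon/a-a/2\ge c$,
\[
\bigl(1-e^{\epsilon-\ell_{X\setminus S,j}}\bigr)_+\le(au+a^2/2-\epsilon)_+\le\mu(u-c)_+ .
\]
Next, using $\phi(u)\le\phi(c)e^{-c(u-c)}$ and $\omega\le c$,
\[
(u-c)_+\,\phi(u)\le\frac{2\phi(c)}{ec}\,e^{-\omega|u-c|/2}.
\]
Finally, $|t_S|\le\mu|S|$ gives $\epsilon|S|\ge\theta|S|+\omega|t_S|$. Combining these three bounds, the Lebesgue density of $F_{X,j}\,d\gamma$ is at most
\[
e^{-\omega^2/2}\cdot\frac{2\mu\phi(c)}{ec}\,e^{-\omega|t-c|/2}\cdot\max_Se^{-\theta|S|}\varphi(z'+s'_S).
\]
The exponential in $t$ integrates to $4/\omega$. The last factor integrates to at most $1+\beta$, by~\eqref{eq:envelope} for the projected vectors. Since $8/e<3$, the lemma follows.

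\subsection{Theorem~\ref{thm:finite}}
Under $G_X\,d\gamma$, the loss $\ell_{X,j}$ is normal with mean $\|x_j\|^2/2$ and variance $\|x_j\|^2$. It exceeds $\theta$ with probability at most $\bar\Phi(\theta/\mu-\mu/2)=\beta/n$. By Lemma~\ref{lem:typical}, $f_X\ge G_X$ on a set of probability at least $1-\beta$. With Lemma~\ref{lem:mass}, this gives
\[
1-\beta\le\int f_X\,d\gamma\le1+\beta .
\]
The minimum of the normalized density and $G_X$ therefore has integral at least $(1-\beta)/(1+\beta)\ge1-2\beta$, which proves the total variation bound. For privacy, integrate Lemma~\ref{lem:neighbors} over an event and normalize. The resulting parameters are as stated because $(1+\beta)/(1-\beta)\le\min(e^{3\beta},4/3)$.

The marking step is $(\epsilon',\delta')$-DP, since its noise is independent across rows and neighbors differ in at most $k$ counts. Basic composition and post-processing give the privacy of the repaired GSHM. Now replace the repaired table by a Gaussian table, at a cost of $2\beta$ in total variation. Rows with count at least $\tau+2R$ are always marked, and rows with count below $\tau$ never are. The output thus agrees with that of the GSHM unless a row with count in $[\tau,\tau+2R)$ has noisy count at least $\tau^*$. There are at most $nk$ such rows, and a union bound finishes the proof.

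\subsection{Theorem~\ref{thm:main}(i): the upper bound}
Define the strictly increasing function
\[
\Psi_\lambda(v)=\tfrac12\Bigl[v+\bigl(\sqrt v-\sqrt{2\lambda}\bigr)_+^2\Bigr].
\]
Writing $v^*=v^*(\lambda)$, we have $\sqrt{v^*}=(\sqrt\lambda+\sqrt{2-\lambda})/\sqrt2$. It follows that
\begin{equation}\label{eq:vstar}
v^*\ge2\lambda,\qquad\Psi_\lambda(v^*)=1 .
\end{equation}
If $\lambda=1$, the hypotheses give $\dG+\dI=o(\delta)$, and the GSHM itself suffices by Theorem~\ref{thm:kkwz}.

If $\lambda<1$, apply Theorem~\ref{thm:finite} with $\beta=1/L$, $\epsilon'=L^{-1/4}$ and $\delta'=\delta/2$, and with $\epsilon-3\beta-\epsilon'$ in place of $\epsilon$. Theorem~\ref{thm:dk} applies because $k\ge L^2$, and it gives $R/\sigma=O(L^{1/4})$. We have $c\sim\sqrt{vL}$ and $\omega\sim(\sqrt v-\sqrt{2\lambda})\sqrt L$. Hence $\delta_0=\exp(-(\Psi_\lambda(v)+o(1))L)=o(\delta)$. The total variation bound tends to zero by the condition on $\tau^*-\tau$, since $nk=e^{(\lambda+o(1))L}$.

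\subsection{Theorem~\ref{thm:main}(ii): the lower bound}
Suppose that such a mechanism exists along a sequence $\delta\to0$. We build a random dataset from many independent blocks of users and attach a test to each block. Privacy will force few blocks to pass their tests, and accuracy will force many to pass.

\subsubsection{The dataset and the tests}
Choose $p\in(0,1/2)$ such that $v'=v/(1-p)^2<v^*$, and put $\Lambda=1/v'$ and $r=\sqrt{2\lambda/v^*}$. By~\eqref{eq:vstar}, $r\le1$ and $1/v^*=1-r+r^2/2$. We can therefore choose $\eta>0$ with
\begin{equation}\label{eq:gap}
\Lambda-(1+\eta-r)>r^2/2 .
\end{equation}
Let $J=1+\lceil2\Lambda/\eta^2\rceil$ and $\rho=1/(1+\eta)$. These numbers are fixed, and implicit constants may depend on them and on $\epsilon$. We use one fixed set of $d=\lfloor(1-p)k/p\rfloor\ge k$ rows, indexed by $a$. Put
\[
b=\frac{\epsilon\sigma}{\sqrt{p(1-p)d}},\qquad\zeta=L^{-1/8},\qquad\text{so that}\quad b^2\sim v'L .
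\]

A block has $J$ \emph{types} $\chi_1,\dots,\chi_J\in\{0,1\}^d$, generated independently in each row. The entry $\chi_{1,a}$ is Bernoulli$(p)$. For $i\ge2$, the entry $\chi_{i,a}$ copies $\chi_{i-1,a}$ with probability $\rho$, and otherwise is a new Bernoulli$(p)$ variable. Define
\[
\xi_i=\frac{\chi_i-p\mathbf 1}{\sqrt{p(1-p)d}},\qquad u_1=\xi_1,\qquad u_i=\frac{\xi_i-\rho\,\xi_{i-1}}{\sqrt{1-\rho^2}}\quad(i\ge2).
\]
In each row, $u_{1,a},\dots,u_{J,a}$ are martingale differences of variance $1/d$ and size $O(d^{-1/2})$. We can write $\xi_J=\sum_i\kappa_iu_i$ with constants satisfying $\sum_i\kappa_i^2=1$.

Set $t_1=1+\eta$ and $t_i=\sqrt{2\eta+\eta^2}$ for $i\ge2$. Set $m_i=\eta$ for $i<J$ and $m_J=1+\eta-r$. For $i\ge2$ we have $t_iu_i=(1+\eta)\xi_i-\xi_{i-1}$, so
\begin{equation}\label{eq:telescope}
\sum_it_iu_i=\sum_im_i\xi_i+r\xi_J .
\end{equation}
The block contains $g_i=\lceil m_ib^2/\epsilon\rceil$ users whose rows are given by $\chi_i$. If $\chi_i$ has more than $k$ ones, these users are omitted. Let $w=\sum_ig_i\chi_i/\sigma$, so that $\|w\|_\infty=O(b/\sqrt d)=O(L^{-1/2})$. Taking expected inner products with $u_i$ in~\eqref{eq:telescope} gives
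\begin{equation}\label{eq:mean}
\E\ip w{u_i}=(t_i-r\kappa_i)\,b+O(1/b).
\end{equation}

The dataset consists of $B=\lfloor n/(2\sum_ig_i)\rfloor=\Theta(n/L)$ independent blocks, together with $\lceil h\rceil\lceil d/k\rceil=o(n)$ fixed users who raise all $d$ counts to at least $h$. It has at most $n$ users.

We post-process the mechanism as follows. Fill unpublished rows with zero and round each entry to an integer. Then add one uniformly random integer $W\in[0,\lceil4\sigma\rceil]$ to all $d$ entries, and call the result $Y$.

Let $\clip$ truncate each coordinate to $[-1/\zeta,1/\zeta]$. For a given block, let $C^-$ be the table of counts of all users outside it, and put $y=\clip((Y-C^-)/\sigma)$. Define
\[
V_i(y)=\sum_ay_a^2\operatorname{Var}(u_{i,a}\mid\chi_1,\dots,\chi_{i-1}).
\]
The block \emph{passes stage $i$} if $V_i(y)\le1+\zeta$ and $\ip y{u_i}\ge(t_i-\zeta)b$. It \emph{passes} if it passes all $J$ stages.

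\subsubsection{Privacy forces few blocks to pass}
Fix a block. Let $X_i$ be the dataset in which this block keeps only its users of types $1,\dots,i$. Let $P_i$ be the probability that it passes stages $1,\dots,i$ when the mechanism is run on $X_i$, with $P_0=1$. Let $P_i^-$ be the probability of the same event when the mechanism is run on $X_{i-1}$.

In the latter experiment, condition on the output, the other blocks, and $\chi_1,\dots,\chi_{i-1}$. This determines $y$, $V_i(y)$ and the results of the earlier stages. The type $\chi_i$ still follows its transition law. Thus $\ip y{u_i}$ is a sum of independent centered terms of size $O(1/(\zeta\sqrt d))=o(1/b)$, with total variance $V_i(y)$. Stage $i$ fails if $V_i(y)>1+\zeta$, and otherwise Bernstein's inequality applies. Hence
\[
P_i^-\le P_{i-1}\exp\bigl(-(t_i^2/2-o(1))\,b^2\bigr).
\]
Conditionally on all types, $X_i$ and $X_{i-1}$ differ in at most $g_i$ users. Group privacy gives
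\[
P_i\le e^{\epsilon g_i}\bigl(P_i^-+g_i\delta\bigr).
\]
Here $\epsilon g_i=(m_i+o(1))b^2$ and $g_i\delta=e^{-(\Lambda+o(1))b^2}$. By induction, $P_i\le\exp(-(E_i-m_i-o(1))b^2)$, where $E_1=\min(t_1^2/2,\Lambda)$ and, for $i\ge2$,
\[
E_i=\min\bigl(E_{i-1}-\eta+t_i^2/2,\ \Lambda\bigr)=\min\bigl(E_{i-1}+\eta^2/2,\ \Lambda\bigr).
\]
Each new type gains $\eta^2/2$ in the exponent, so our choice of $J$ gives $E_J=\Lambda$. On the full dataset, uniformly over blocks,
\begin{equation}\label{eq:few}
\Prob(\text{the block passes})\le\exp\bigl(-(\Lambda-(1+\eta-r)-o(1))\,b^2\bigr).
\end{equation}

\subsubsection{Accuracy forces many blocks to pass}
Let $C$ be the table of counts of the full dataset, and put $Z=(Y-C)/\sigma$ and $z=\clip(Z)$. Call the output \emph{good} if
\[
\|Z\|\le6\sqrt d\qquad\text{and}\qquad\bigl|\,\|z\|/\sqrt d-1\bigr|\le1/\sigma .
\]
Consider the event, of probability at least $1/2$, that the mechanism is accurate. The first condition then holds for every $W$. The quantity $\|z\|/\sqrt d$ is at most $1+1/(2\sigma)$ at $W=0$, and changes by at most $1/\sigma$ when $W$ increases by one. At $W=\lceil4\sigma\rceil$ it exceeds $1$, because at least half the entries of $Z$ are then at least $2$. So some value of $W$ makes the output good, and
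\[
\Prob(\text{good})\ge\frac1{2(4\sigma+2)}=e^{-o(L)} .
\]
Let $\mathcal Z$ be the set of vectors in $\clip(\sigma^{-1}\mathbb Z^d)$ that satisfy the second condition. This is a deterministic set, and $\log|\mathcal Z|=O(k\log k)$.

Say that a block \emph{fits} $z\in\mathcal Z$ if, for every $i$,
\begin{enumerate}
\item[(a)] $\chi_i$ has at most $k$ ones, $\;V_i(z)\le1+\zeta/2$, and $\ip w{u_i}\ge(t_i-r\kappa_i-\zeta/4)b$;
\item[(b)] $\ip z{u_i}\ge(r\kappa_i-\zeta/4)b$.
\end{enumerate}

\emph{If the output is good, every block that fits $z$ passes.} No user of such a block is omitted, so $y=\clip(Z+w)$. Thus $\|y-z\|_\infty\le\|w\|_\infty$, and $|V_i(y)-V_i(z)|=O(L^{-1/2}/\zeta)=o(\zeta)$. Moreover, $y_a=z_a+w_a$ unless $|Z_a|>1/\zeta-1$, which happens in only $O(\zeta^2d)$ rows. Therefore
\[
|\ip{y-z-w}{u_i}|=O\bigl(\zeta^2d\,\|w\|_\infty\,d^{-1/2}\bigr)=O(\zeta^2b).
\]
Conditions (a) and (b) now show that every stage is passed.

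\emph{A random block fits a fixed $z$ reasonably often.} Each quantity in (a) is a sum of independent terms over the rows. The first has mean $pd\le(1-p)k$. The second has mean $1+O(1/\sigma)$ and terms of size $O(1/(\zeta^2d))$. The third has mean~\eqref{eq:mean} and terms of size $O(b/d)$. By Hoeffding's inequality, (a) fails with probability at most $\exp(-\Omega(\zeta^6d))\le\exp(-\Omega(L^{5/4}))$.

For (b), the vector $T=(\ip z{u_i})_{i\le J}$ is a sum of independent centered vectors of size $o(1/b)$, and its covariance is $(1+o(1))I$. If $\lambda=0$, then $r=0$, and (b) holds with probability $1-o(1)$ by Chebyshev's inequality, since $\zeta b\to\infty$. In general, Taylor expansion gives
\[
b^{-2}\log\E e^{b\ip sT}\to\|s\|^2/2\qquad\text{for every }s\in\mathbb R^J .
\]
By the G\"artner--Ellis theorem~\cite[Theorem 2.3.6]{DZ}, this implies that
\[
\liminf b^{-2}\log\Prob(T/b\in O)\ge-\inf_{s\in O}\|s\|^2/2
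\]
for every open set $O$. Take $O=\{s:s_i>r\kappa_i\text{ for all }i\}$, on which the infimum is at most $r^2/2$. These estimates hold along every sequence of vectors $z\in\mathcal Z$. So the least probability $q$ of fitting a vector in $\mathcal Z$ satisfies
\[
q\ge\exp\bigl(-(r^2/2+o(1))\,b^2\bigr),\qquad\text{and}\quad q\to1\ \text{ if }\lambda=0 .
\]

\emph{Many blocks fit every $z$ at once.} If $\lambda=0$, then $Bq=\Omega(k^2/L)=\Omega(k^{3/2})$. If $\lambda>0$, then $r^2b^2/2\sim\lambda Lv'/v^*$, so
\[
Bq\ge\exp\bigl((\lambda(1-v'/v^*)-o(1))L\bigr)\ge k^{3/2}.
\]
For fixed $z$, a Chernoff bound shows that fewer than $Bq/2$ blocks fit $z$ with probability at most $e^{-Bq/8}$. By a union bound, with probability at least $1-e^{-k}$, every $z\in\mathcal Z$ is fitted by at least $Bq/2$ blocks. This covers the vector $z$ that the mechanism produces, however it depends on the records.

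The expected fraction of blocks that pass is therefore at least
\[
\bigl(e^{-o(L)}-e^{-k}\bigr)\,q/2\ge\exp\bigl(-(r^2/2+o(1))\,b^2\bigr).
\]
By~\eqref{eq:gap}, this contradicts~\eqref{eq:few}.

\subsection{Corollary~\ref{cor:square}}
It suffices to consider subsequences along which $\log n/L_G$ converges in $[0,\infty]$. Let $L^*\in[L_G,2L_G]$ be the right side of~\eqref{eq:intro}. Fix $s\in[0.9,1.1]$ with $s\ne1$, and set $L=sL^*$. Then~\eqref{eq:regime} holds. Since $\epsilon^2\sigma^2/k\sim2L_G$, we have $v=\lim2L_G/L$.

Let $\tilde\lambda=\lim\log n/L$, so that $\lambda=\min(1,\tilde\lambda)$ and $\Psi_{\tilde\lambda}(v)=1/s$. We also have $\Psi_{\tilde\lambda}(v^*(\lambda))=1$, by~\eqref{eq:vstar} if $\tilde\lambda\le1$ and directly otherwise. Thus $v>v^*$ when $s<1$, and $v<v^*$ when $s>1$.

Suppose that $s<1$. From $\bar\Phi((\tau^*-\tau)/\sigma)\le\dI\le\dG$ we obtain $\liminf(\tau^*-\tau)/(\sigma\sqrt L)\ge\sqrt v>\sqrt{2\lambda}$. Theorem~\ref{thm:main}(i) then supplies a repair with $\delta=e^{-L}$.

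Suppose that $s>1$, and let $h=\max(\tau,\tau^*)+2\sigma\sqrt{\log(nk)}=o(n)$. Fix $\nu>0$. On a dataset with at least $k$ nonempty rows, all with count at least $h$, the GSHM publishes every row with root mean square error at most $(1+\nu)\sigma$, with probability $1-o(1)$. Any mechanism within total variation $1/3$ of it thus has error $(1+\nu)\sigma$ above $h$. For small $\nu$, Theorem~\ref{thm:main}(ii) shows that such a mechanism is not $(\epsilon,e^{-L})$-DP. Letting $s\to1$ proves the corollary.

\subsection{Corollary~\ref{cor:table}}
Let $M$ be an $(\epsilon,\delta)$-DP mechanism that depends only on the counts and has error $\sigma$ above $h$, where $v<2$. Fill its unpublished rows with zero. Fix $\epsilon'>0$ such that $\tilde v=v(1+\epsilon'/\epsilon)^2<2$. We work on the $d=O(k)$ rows used in the proof of Theorem~\ref{thm:main}(ii) for the parameters $\tilde v$ and $\lambda=1$.

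Let $N=\lceil2kL/\epsilon'\rceil$. Draw a table $C$ with independent entries $\lceil h\rceil+N+u$, where the integer $u\in[-N,N]$ has probability proportional to $e^{-\epsilon'|u|/k}$. Every such table comes from a dataset with $o(n)$ users. Put $Z=M(C)-C$.

Let $\chi\in\{0,1\}^d$ have at most $k$ ones. The laws of $C$ and $C+\chi$ have likelihood ratio within $e^{\pm\epsilon'}$ on their common support, and each gives mass at most $ke^{-2L}\le\delta$ to the rest. Applying the randomized map $C'\mapsto M(C')-C'+\chi$ to both shows that $Z+\chi$ and $M(C+\chi)-C$ are $(\epsilon',\delta)$-indistinguishable. By the privacy of $M$, the latter and $Z$ are $(\epsilon,\delta)$-indistinguishable.

Adding an independent copy of $Z$ to the counts is therefore $(\epsilon+\epsilon',O(\delta))$-DP on datasets of any size supported on these rows. Its root mean square error is at most $\sigma$ with probability at least $1/2$. The proof of Theorem~\ref{thm:main}(ii), applied with $n\ge1/\delta$, shows that this is impossible because $\tilde v<v^*(1)=2$.

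\end{document}
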